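# NONCONVERGENCE OF PARALLEL PROJECTION METHOD FOR A CURVED CONE AND A CONVEX SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a special feasibility condition, Yamagishi and Yamada showed that the parallel projection method (PPM) converges globally if all the sets are finite unions of closed convex sets, or if all of them are semi-algebraic. We prove that these two hypotheses cannot be mixed. For every closed cone having a smooth point with nonzero second fundamental form, we construct a compact convex set containing the origin such that PPM, with any weights, fails to converge from a nonempty open set of initial points. Hence a real algebraic cone guarantees convergence with every closed convex set containing the origin if and only if it is a finite union of subspaces. If the cone has dimension at least four at the curved point, a convex cone can serve as the second set, and four cannot be replaced by three. For the $m\times n$ matrices of rank at most $r$, where $1\le r<\min\{m,n\}$, PPM converges with every closed convex cone if and only if $m=n=2$.

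***Index Terms*—** Nonconvex feasibility problem, parallel projection method, rank constraint, counterexample

## 1. INTRODUCTION

Let $S_1,\dots,S_p$ be closed subsets of a finite dimensional real Hilbert space $\mathcal H$. The parallel projection method (PPM) searches for a common point by
$$x^{(k+1)}=\sum_{i=1}^p w_iy_i^{(k)},\qquad y_i^{(k)}\in P_{S_i}(x^{(k)}),\tag{1}$$
where $P_{S_i}$ is the metric projection, $w_i>0$ and $\sum_i w_i=1$. For intersecting convex sets it always converges [2]. For nonconvex sets, most guarantees for projection methods are local [3, 4].

Yamagishi and Yamada [1] obtained global guarantees from the special feasibility condition
$$\bigcap_{i=1}^p\operatorname{Inc}(S_i)\ne\emptyset,\tag{2}$$
where $\operatorname{Inc}(S)$ consists of the $z\in S$ such that $\langle x-y,z-y\rangle\le0$ for all $x\in\mathcal H$ and $y\in P_S(x)$. A closed convex set $C$ has $\operatorname{Inc}(C)=C$, and a closed cone $S$ has $0\in\operatorname{Inc}(S)$. By [1, Theorems 3 and 4], every sequence (1) converges if (2) holds together with one of the following:

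- **(U)** every $S_i$ is a finite union of closed convex sets;
- **(A)** every $S_i$ is semi-algebraic.

See [6, 7] for related results under (U), and [5] under (A).

A common model combines one fixed nonconvex structure with a convex set that expresses the remaining prior knowledge. If the structure is sparsity, (U) allows every convex set containing the origin. If it is low rank, (A) allows only the semi-algebraic ones. In the remaining cases each set satisfies one of the two hypotheses, but the pair satisfies neither. Does PPM still converge?

The earlier counterexamples closest to this question use a specially designed nonconvex set. Bauschke and Noll obtained a continuum of cluster points of alternating projections for two countable unions of convex sets [7], and for a spiral and a solid cylinder [8, Corollary 2]. Noll pointed out that the spiral causes the failure in the latter example, and asked for an example with compact prox-regular sets [9, Sect. 10]. Convex functions can violate the Kurdyka–Łojasiewicz inequality [12] and can make several descent methods oscillate [13]. This warns against extending the proof of (A), but it does not decide the question, since PPM converges for all intersecting convex sets.

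In this paper the nonconvex set is prescribed, and only the convex set is constructed. We obtain the following results for two sets satisfying (2).

1. Every cone with a curved smooth point admits a compact convex set for which PPM fails to converge from an open set of initial points (Theorem 1). If the dimension at that point is at least four, it also admits such a convex cone (Theorem 2).
2. For a real algebraic set, convergence with all convex sets allowed by (2) holds only in the case already covered by (U) (Theorem 3).
3. The dimension four in Theorem 2 is optimal (Theorem 4). This determines exactly which rank constraints give convergence with all convex cones (Corollary 1).

The counterexamples also apply to alternating projections, and they answer Noll's question (Example 1).

## 2. PRELIMINARIES

From now on $p=2$, $S_1=S$ is closed, and $S_2=C$ is closed and convex. A cone is a set invariant under multiplication by nonnegative scalars. Alternating projections (AP) means $x^{(k+1)}\in P_S(P_C(x^{(k)}))$.

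Suppose that $0\in\operatorname{Inc}(S)\cap C$. For a sequence (1), put $D_k^2=\sum_iw_i\|x^{(k)}-y_i^{(k)}\|^2$. Then
$$\|x^{(k+1)}\|^2\le\|x^{(k)}\|^2-D_k^2,\qquad D_{k+1}^2\le D_k^2-\|x^{(k+1)}-x^{(k)}\|^2.\tag{3}$$
The first inequality [1, Theorem 1] follows by averaging $\|y_i^{(k)}\|^2\le\|x^{(k)}\|^2-\|x^{(k)}-y_i^{(k)}\|^2$. The second is $D_{k+1}^2\le\sum_iw_i\|x^{(k+1)}-y_i^{(k)}\|^2$. Thus $D_k$ and the step lengths tend to zero. The cluster set is therefore a compact connected subset of $S\cap C$ on which the norm is constant.

A point $z\in S$ is *smooth* if $S$ is a $C^\infty$ submanifold near $z$. Let $\Pi_z$ be the orthogonal projector onto the tangent space $T_z$. Near a compact set of smooth points, $P_S$ is single-valued and smooth, with derivative $\Pi_z$ at $z$. Uniformly on such a set, for small $\nu\perp T_z$ and small $q\in\mathcal H$,
$$P_S(z+\nu+q)=z+\Pi_zq+O\big(\|q\|(\|\nu\|+\|q\|)\big).\tag{4}$$

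For $\nu\perp T_z$, the second fundamental form is represented by the symmetric operator $A_{z,\nu}$ on $T_z$ such that $\langle A_{z,\nu}\zeta'(0),\zeta'(0)\rangle=\langle\nu,\zeta''(0)\rangle$ for smooth curves $\zeta$ in $S$ with $\zeta(0)=z$. A smooth point $z\neq0$ is *curved* if $A_{z,\nu}\ne0$ for some $\nu$. If $S$ is a cone, then $z\in T_z$ and $A_{z,\nu}z=0$.

Let $\Gamma$ be a compact set with more than one point. We say that $(S,C)$ *oscillates along* $\Gamma$ if the following holds for PPM with each choice of weights, and also for AP. There is a nonempty open set of initial points from each of which the sequence is uniquely determined and has cluster set $\lambda\Gamma$. Here $\lambda>0$ may depend on the initial point, and $\lambda=1$ is required if $C$ is compact.

## 3. PPM FOR A CONE AND A CONVEX SET

### 3.1. Failure of Convergence

**Theorem 1** (Convex sets). *Let $S$ be a closed cone with a curved smooth point $z_0$. Then there is a compact convex set $C\ni0$ such that $(S,C)$ oscillates along an arc.*

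**Theorem 2** (Convex cones). *Suppose in addition that $S$ has dimension at least four at $z_0$. Then there is a closed convex cone $C$ such that $(S,C)$ oscillates along an arc.*

In both theorems (2) holds. If $z_0$ lies in an open convex cone, then $C$ can be chosen inside the closure of that cone.

### 3.2. Exact Range of Convergence

**Theorem 3** (Converse for algebraic sets). *Let $S$ be a real algebraic set and $z\in\operatorname{Inc}(S)$. The following are equivalent.*

- *(a) $S$ is a finite union of affine subspaces through $z$.*
- *(b) For every closed convex $C\ni z$ and all weights, every PPM sequence for $(S,C)$ converges.*
- *(c) For every compact convex $C\ni z$, there are weights for which a dense set of initial points admits a convergent PPM sequence.*

**Theorem 4** (A three dimensional exception). *Let $S=\{X\in\mathbb R^{2\times2}\mid\det X=0\}$, with the Frobenius norm, and let $C$ be any closed convex cone. Then every PPM sequence for $(S,C)$ converges to a point in $S\cap C$.*

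**Remark 1:** (Idea behind the proofs) We generate $C$ by a curve that runs at a rapidly decreasing height above $S$. This device is due to Hundal [10], who used a curve above a hyperplane in infinite dimensions; Bauschke and Tung [11] recently simplified it. Their curves escape through infinitely many orthogonal directions. Our curve has to return to the same region infinitely often, while each of its points stays on the boundary of the convex hull. One curved direction of $S$ and one further direction suffice for this. In Theorem 1 the further direction is the radial one. In Theorem 2 it must be found inside the unit sphere.

## 4. ON THE CURVATURE CONDITION

**Example 1** (Circular cone). Every nonzero point of $S=\{x\in\mathbb R^3\mid x_1^2+x_2^2=x_3^2\}$ is curved, so Theorem 1 applies. In its proof, the projections onto $S$ that occur have norms between $1$ and $2$. Hence $S$ may be replaced by $S\cap\{1/2\le\|x\|\le3\}$, a compact smooth surface with boundary. This surface and $C$ are intersecting compact prox-regular sets. They have an alternating sequence whose steps tend to zero but which does not converge, as requested in [9, Sect. 10].

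**Example 2** (Rank constraint). Let $\mathcal X_r^{m\times n}$ be the set of real $m\times n$ matrices of rank at most $r$, where $1\le r<\min\{m,n\}$. Every matrix $\sum_{i\le r}\sigma_iu_iv_i^\top$ of rank $r$, written in its singular value decomposition, is a smooth point of dimension $r(m+n-r)$. It is curved: rotating $u_1$ towards $u_{r+1}$ and $v_1$ towards $v_{r+1}$ by an angle $\theta$ gives a curve whose inner product with the normal $u_{r+1}v_{r+1}^\top$ is $\sigma_1\sin^2\theta$. The dimension is three if $m=n=2$, and at least four otherwise.

**Remark 2:** (Scope) The sets $C$ constructed here cannot be semi-algebraic, by (A). We do not treat general semi-algebraic cones without curved smooth points. Nor do we classify the cones of dimension less than four that give convergence with all convex cones.

## 5. APPLICATION TO LOW-RANK MATRICES

By [1, Corollary 2], PPM converges for $\mathcal X_r^{m\times n}$ and the nonnegative orthant $\mathbb R_+^{m\times n}$. Apply Theorems 1 and 2 at an entrywise positive matrix of rank $r$, and use Theorem 4. It follows that further convex constraints can destroy this convergence.

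**Corollary 1.** *Let $1\le r<\min\{m,n\}$.*

1. *There is a compact convex set $C$ with $0\in C\subset\mathbb R_+^{m\times n}$ such that $(\mathcal X_r^{m\times n},C)$ oscillates along an arc.*
2. *If $(m,n)\ne(2,2)$, there is also a closed convex cone $C\subset\mathbb R_+^{m\times n}$ with this property. If $(m,n)=(2,2)$, PPM converges for every closed convex cone $C$.*

The cluster set can be much larger than an arc.

**Corollary 2.** *Let $1\le r<n$, and let $\Gamma$ be any compact connected set of rank-$r$ orthogonal projectors in $\mathbb R^{n\times n}$ with more than one point. There is a compact convex set $C\ni0$ of positive semidefinite matrices such that $(\mathcal X_r^{n\times n},C)$ oscillates along $\Gamma$.*

In particular, for a suitable $C$, the column spaces of the low-rank iterates $y_1^{(k)}$ accumulate at every $r$-dimensional subspace of $\mathbb R^n$.

## 6. PROOFS

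### 6.1. Guide Paths

Let $S$ be a closed cone and $\chi\in\{0,1\}$. Consider smooth maps $\gamma,\nu:[0,\infty)\to\mathcal H$. Let $F_u$ be the closure of $\gamma([u,\infty))$, and put $\Gamma=\bigcap_uF_u$. We call $(\gamma,\nu)$ a *guide path of type* $\chi$ if the following hold.

- **(G1)** $F_0$ is a compact set of nonzero smooth points of $S$, and $\Gamma$ has more than one point. Moreover, $\gamma'(s)\ne0$, and $\nu(s)$ is a unit normal to $S$ at $\gamma(s)$.
- **(G2)** For some $L>0$ and all $s,u$, we have $\|\nu(s)-\nu(u)\|^2\le L\langle\nu(s),\gamma(u)\rangle$.
- **(G3)** If $s<u$, $z\in F_u$ and $\langle\nu(s),z\rangle=0$, then $\langle\gamma'(s),z-\gamma(s)\rangle>0$.
- **(G4)** If $\chi=0$, then $\langle\gamma',\gamma\rangle<0$ everywhere. If $\chi=1$, then $\|\gamma\|\equiv1$.

**Proposition 1.** *Given a guide path, there are arbitrarily small positive decreasing functions $h$ with the following property. Put $c=\gamma+h\nu$. Let $C$ be the closed convex hull of $\{0\}\cup c([0,\infty))$ if $\chi=0$, and the closed convex cone generated by $c([0,\infty))$ if $\chi=1$. Then $(S,C)$ oscillates along $\Gamma$.*

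We prove this in the next two subsections. By (G1), $\gamma$ has infinite length, so we may assume $\|\gamma'\|\equiv1$. We shall often use
$$\langle\nu,\gamma\rangle=\langle\nu,\gamma'\rangle=\langle\nu,\nu'\rangle=\chi\langle\gamma,\gamma'\rangle=0.$$
Constants in $O(\cdot)$ may depend on the path and the weights, but not on $s$.

### 6.2. The Convex Set

For each integer $j\ge0$, choose $B_j\ge j+1$ that bounds $\|\gamma''\|$, $\|\nu'\|$ and $\|\nu''\|$ on $[0,j+2]$. If $\chi=0$, require also $\langle\gamma',\gamma\rangle\le-1/B_j$ there. Put $\delta_j=1/(2B_j)$.

The set $\{(s,z)\mid j\le s\le j+1,\ z\in F_{s+\delta_j}\}$ is compact. By (G2) and (G3), there is $\eta_j\in(0,1]$ such that on this set
$$\max\{\langle\nu(s),z\rangle,\ \langle\gamma'(s),z-\gamma(s)\rangle\}\ge\eta_j.\tag{5}$$

Choose a smooth $\ell>0$ with $|\ell'|\le1/5$ such that $\Lambda=1/\ell$ satisfies
$$\Lambda\ge B_j^3/\eta_j\quad\text{on }[j-1,j+2]\cap[0,\infty)\text{ for every }j.\tag{6}$$
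A sum of translates of a bump function, with sufficiently small positive coefficients, provides such an $\ell$. Define $h$ by $h'=-\Lambda h$, with any $0<h(0)\le\min\{\Lambda(0)^{-5},2/L\}$. Since $h''=(1+\ell')\Lambda^2h$ and $(\log\Lambda^5h)'=-(1+5\ell')\Lambda\le0$, we have
$$\tfrac45\Lambda^2h\le h''\le\tfrac65\Lambda^2h,\qquad\Lambda^5h\le1,\qquad\Lambda(s)\to\infty.\tag{7}$$
In particular, $h$ and $|h'|$ are decreasing.

Put $v_0=-\nu+h'\gamma'+\chi h\gamma$, and let
$$V(s)=\{v\mid\langle v,c'(s)\rangle=0,\ \ \chi\langle v,c(s)\rangle=0,\ \ \|v-v_0(s)\|\le h(s)^{3/2}\}.$$

**Lemma 1.** *For all large $s$, every $v\in V(s)$ belongs to the normal cone of $C$ at $c(s)$.*

*Proof.* Let $s\in[j,j+1]$, and omit the index $j$. Write
$$v=-\nu(s)+h'(s)\gamma'(s)+f,\qquad\|f\|\le2h(s).$$
Then $\|v+\nu(s)\|=O(|h'(s)|)=o(1)$.

If $\chi=1$, then $\langle v,c(s)\rangle=0$. If $\chi=0$, then $\langle v,c(s)\rangle\ge\Lambda(s)h(s)/B-O(h(s))>0$. It therefore suffices to prove
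$$\varphi(u):=\langle v,c(u)-c(s)\rangle\le0\qquad(u\ge0).$$

*Case $|u-s|\le\delta$.* By (G2), $\varphi(u)\le\omega(u):=\varphi(u)+\langle\nu(s),\gamma(u)\rangle$. We have $\omega(s)=\omega'(s)=0$ and
$$\omega(u)=\langle v+\nu(s),\gamma(u)-\gamma(s)\rangle+h(u)\langle v,\nu(u)\rangle-h(s)\langle v,\nu(s)\rangle.$$
The choice of $\delta$ gives $\langle\gamma'(s),\gamma'(u)\rangle\ge7/8$ and, for large $s$, $-5/4\le\langle v,\nu(u)\rangle\le-3/4$.

Where $|h'(u)|\ge|h'(s)|/2$, (6) and (7) yield
$$\omega''(u)\le-\tfrac35\Lambda(u)|h'(u)|+O(B|h'(u)|)<0.$$
This part of $[s-\delta,s+\delta]$ is an interval containing $[s-\delta,s]$. On the remaining part,
$$\omega'(u)\le-\tfrac78|h'(s)|+\tfrac58|h'(s)|+O(Bh(s))<0.$$
Hence $\omega\le0$ on $[s-\delta,s+\delta]$.

*Case $u\le s-\delta$.* By (G2), $\langle\nu(s),\nu(u)\rangle\ge1-\frac L2\langle\nu(s),\gamma(u)\rangle$. Since $h\le2/L$,
$$\varphi(u)=-\langle\nu(s),\gamma(u)\rangle-h(u)\langle\nu(s),\nu(u)\rangle+O(|h'(s)|)\le-h(u)+O(|h'(s)|).$$
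On $[s-\delta,s]$ we have $h''\ge\frac45B^3|h'(s)|$. Taylor's formula at $s$ gives $h(u)\ge h(s-\delta)\ge B|h'(s)|/10$. Thus $\varphi(u)<0$ for large $s$.

*Case $u\ge s+\delta$.* Here
$$\varphi(u)=-\langle\nu(s),\gamma(u)\rangle-|h'(s)|\langle\gamma'(s),\gamma(u)-\gamma(s)\rangle+O(h(s)).$$
Apply (5). If $\langle\nu(s),\gamma(u)\rangle\ge\eta$, then $\varphi(u)\le-\eta+O(|h'(s)|)<0$, because $|h'(s)|\le\Lambda(s)^{-4}\le\eta/B^3$. Otherwise, by (G2) and (6),
$$\varphi(u)\le-\eta\Lambda(s)h(s)+O(h(s))\le-B^3h(s)+O(h(s))<0.\qquad\square$$

### 6.3. The Iterates

For PPM put $(\alpha,\beta)=(w_1,w_1^2)$, and for AP put $(\alpha,\beta)=(1,0)$. In both cases $0\le\beta<\alpha\le1$. Define
$$W(s)=\{c(s)+\alpha h(s)v\mid v\in V(s)\}.$$
In the next lemma, functions without an argument are evaluated at $s$, and $\Pi=\Pi_{\gamma(s)}$.

**Lemma 2.** *For all large $s$ and all $x\in W(s)$, the next iterate is unique and belongs to $\lambda W(\sigma)$, where*
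$$\sigma-s=(\alpha-\beta+o(1))\Lambda h^2,\qquad\lambda=1+\chi\,O(h^2).$$
*Moreover, for every $s_0$, the union of the sets $\lambda W(\sigma)$ over $\sigma\ge s_0$ and $\lambda>0$ (with $\lambda=1$ if $\chi=0$) contains an open ball.*

*Proof.* Write $x=c+\alpha h(v_0+e)$ with $\|e\|\le h^{3/2}$. Lemma 1 gives $P_C(x)=c$. Also,
$$x=\gamma+(1-\alpha)h\nu+\alpha h(h'\gamma'+\chi h\gamma+e),$$
and the last term is $O(\Lambda h^2)$. By (4), the next iterate of either method has the form
$$\xi=c-\alpha h\nu+\beta h(h'\gamma'+\chi h\gamma+\Pi e)+O(\Lambda^2h^3).\tag{8}$$
We show that every point of the form (8), with $\|e\|\le h^{3/2}$ and a fixed constant in the error term, lies in a set $\lambda W(\sigma)$ as claimed. Taking $e=0$ then gives the open ball.

Let $\sigma=s+t$ with $0\le t\le2\Lambda h^2$. On this interval $\Lambda(\sigma)\le2\Lambda$, and $c''$ and $v_0'$ are $O(\Lambda)$. Consequently,
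$$\begin{aligned}c(\sigma)&=c+t\gamma'+O(\Lambda^2h^3),&c'(\sigma)&=\gamma'+h'\nu+h\nu'+O(\Lambda^2h^2),\\ h(\sigma)&=h\,(1+O(\Lambda^2h^2)),&v_0(\sigma)&=v_0+O(\Lambda^2h^2).\end{aligned}\tag{9}$$
Set $\lambda=1+\chi\langle\xi-c(\sigma),c(\sigma)\rangle/\|c(\sigma)\|^2$, so that $\chi\langle\xi-\lambda c(\sigma),c(\sigma)\rangle=0$. From (8) and (9),
$$\lambda-1=\chi\big[(\beta-\alpha)h^2+\beta h\langle e,\gamma\rangle+O(\Lambda^2h^3)\big],$$
and therefore
$$\xi-\lambda c(\sigma)=-\alpha h\nu+(\beta hh'-t)\gamma'+\chi\alpha h^2\gamma+\beta h\big(\Pi e-\chi\langle e,\gamma\rangle\gamma\big)+O(\Lambda^2h^3).\tag{10}$$
Taking the inner product with $c'(\sigma)$ gives
$$\langle\xi-\lambda c(\sigma),c'(\sigma)\rangle=(\alpha-\beta)\Lambda h^2-t+\beta h\langle e,\gamma'\rangle+O(\Lambda^2h^3).$$
The last two terms are $o(\Lambda h^2)$. The left side is continuous in $t$, positive at $t=0$, and negative at $t=2\Lambda h^2$. Choose $t$ at which it vanishes. Then $t=(\alpha-\beta+o(1))\Lambda h^2$, and (10) becomes
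$$\xi-\lambda c(\sigma)=\alpha hv_0+\beta he^*+O(\Lambda^2h^3),\qquad e^*=\Pi e-\langle e,\gamma'\rangle\gamma'-\chi\langle e,\gamma\rangle\gamma.$$
The vector $e^*$ is an orthogonal projection of $e$, so $\|e^*\|\le h^{3/2}$.

Put $v=(\xi-\lambda c(\sigma))/(\lambda\alpha h(\sigma))$. It satisfies the two orthogonality conditions in $V(\sigma)$. By (9),
$$\|v-v_0(\sigma)\|\le(\beta/\alpha)h^{3/2}+O(\Lambda^2h^2)<h(\sigma)^{3/2}$$
for large $s$, because $\beta<\alpha$ and $\Lambda^2h^{1/2}\to0$. Thus $\xi\in\lambda W(\sigma)$. $\square$

*Proof of Proposition 1.* Start in the ball given by Lemma 2, with $s_0$ large. If $\chi=1$, the iteration is positively homogeneous. Hence in both cases $x^{(k)}\in\lambda_kW(s_k)$ for all $k$, with $\lambda_k=1$ if $\chi=0$.

The increments $s_{k+1}-s_k$ are comparable to the positive continuous function $\Lambda h^2$ at $s_k$. It follows that $s_k\to\infty$ and $s_{k+1}-s_k\to0$. By (6),
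$$\sum_kh(s_k)^2=O\Big(\sum_k\frac{s_{k+1}-s_k}{\Lambda(s_k)}\Big)=O\Big(\sum_j(j+1)^{-3}\Big)<\infty.$$
Thus $\lambda_k$ converges to some $\lambda>0$, and $x^{(k)}=\lambda\gamma(s_k)+o(1)$. Since $\gamma$ has unit speed, the cluster set is $\lambda\Gamma$. $\square$

### 6.4. Proofs of Theorem 1 and Corollary 2

Let $\zeta:[0,\infty)\to S$ be a smooth nonconvergent path of constant norm whose closure consists of smooth points. Let $\nu$ be a smooth unit normal field along it, and suppose that
$$\|\zeta(s)-\zeta(u)\|^2+\|\nu(s)-\nu(u)\|^2\le L\langle\nu(s),\zeta(u)\rangle\qquad(s,u\ge0).\tag{11}$$
Then $\gamma(s)=(1+e^{-s})\zeta(s)$ and $\nu$ form a guide path of type $0$, and $\Gamma$ is the limit set of $\zeta$.

Indeed, (G1), (G2) and (G4) are immediate. If $u>s$, $z\in F_u$ and $\langle\nu(s),z\rangle=0$, then (11) forces $z=\rho\zeta(s)$ with $\rho<1+e^{-s}$. Since $\langle\gamma'(s),\zeta(s)\rangle<0$, (G3) follows.

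For Theorem 1, normalize $\|z_0\|=1$. Choose a unit normal $\nu_0$ such that $A_{z_0,\nu_0}$ has a positive eigenvalue. A corresponding eigenvector is orthogonal to $z_0$. Hence it is the initial velocity of a smooth curve $\mu(\theta)$ in the unit sphere of $S$ with $\mu(0)=z_0$. Extend $\nu_0$ to a smooth unit normal field $\hat\nu(\theta)$ along $\mu$.

The function $\theta'\mapsto\langle\hat\nu(\theta),\mu(\theta')\rangle$ and its derivative vanish at $\theta'=\theta$. Its second derivative is positive near $\theta=\theta'=0$. Thus, for some $b,\kappa>0$,
$$\langle\hat\nu(\theta),\mu(\theta')\rangle\ge\kappa(\theta-\theta')^2\qquad(|\theta|,|\theta'|\le b).$$
Therefore $\zeta(s)=\mu(b\sin s)$ and $\nu(s)=\hat\nu(b\sin s)$ satisfy (11). Proposition 1 applies, and $\Gamma=\mu([-b,b])$ is an arc for small $b$. If $z_0$ lies in an open convex cone, small $b$ and $h$ keep $c$ in that cone. $\square$

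For Corollary 2, choose a smooth path $\zeta$ of rank-$r$ orthogonal projectors with limit set $\Gamma$. To construct it, note that $\Gamma$ contains a finite closed $1/j$-chain through a fixed base point that is $1/j$-dense in $\Gamma$. Traverse these chains for $j=1,2,\dots$ along shortest geodesics of the Grassmannian, stopping to infinite order at each vertex.

The matrix $\nu=(I-\zeta)/\sqrt{n-r}$ is a unit normal to $\mathcal X_r^{n\times n}$ at $\zeta$, and
$$\langle I-\zeta(s),\zeta(u)\rangle=\tfrac12\|\zeta(s)-\zeta(u)\|^2.$$
Hence (11) holds. The matrices $c=\gamma+h\nu$ are positive semidefinite, and Proposition 1 completes the proof. $\square$

### 6.5. Proof of Theorem 2

Let $M\subset S$ be a small open conic neighborhood of $z_0$ consisting of smooth points, so that $\dim M\ge4$. Let $\mathcal N=\{(z,\nu)\mid z\in M,\ \nu\perp T_z\}$, a manifold of dimension $\dim\mathcal H$.

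In each of the two cases below, we construct a smooth map $\mu(\theta,t)$ into the unit sphere of $M$ and a unit normal field $\hat\nu(\theta,t)$. We then check, for small $b>0$, that
$$\gamma(s)=\mu(b\sin s,be^{-s}),\qquad\nu(s)=\hat\nu(b\sin s,be^{-s})\tag{12}$$
is a guide path of type $1$. Its limit set is the arc $\mu([-b,b],0)$, so Proposition 1 proves the theorem. Since $M$ and $h$ can be taken small, the assertion about open convex cones also follows.

*Case 1: some $A_{z,\nu}$ with $(z,\nu)\in\mathcal N$ has two positive eigenvalues, counted with multiplicity.* Normalize $z$ and $\nu$. Let $\mu$ be an embedded surface in the unit sphere of $M$, tangent at $\mu(0)=z$ to two corresponding independent eigenvectors. Extend $\nu$ to $\hat\nu$. As in Sect. 6.4, Taylor's formula gives
$$\langle\hat\nu(q),\mu(q')\rangle\ge\kappa\|q-q'\|^2\qquad(q,q'\in[-b,b]^2).$$
This proves (G2). It also makes (G3) vacuous, since $be^{-s}$ is strictly decreasing. Conditions (G1) and (G4) are clear.

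*Case 2: there is no such pair.* Considering $-\nu$ as well as $\nu$, we see that every $A_{z,\nu}$ has rank at most two. Choose $(z_1,\nu_1)\in\mathcal N$ of maximal rank, with $\|z_1\|=\|\nu_1\|=1$. This rank is positive, and it is constant near $(z_1,\nu_1)$. After changing the sign of $\nu_1$, there is $a\in T_{z_1}$ with $\langle A_{z_1,\nu_1}a,a\rangle>0$.

We use the classical biduality argument (cf. [14, Chap. 1]). The tangent vectors $(\dot z,\dot\nu)$ of $\mathcal N$ are characterized by $\dot z\in T_z$ and $\Pi_z\dot\nu=-A_{z,\nu}\dot z$. Hence the differential of $(z,\nu)\mapsto\nu$ has range $(\ker A_{z,\nu})^\perp$.

By the constant rank theorem, a neighborhood $\mathcal U$ of $(z_1,\nu_1)$ in $\mathcal N$ is mapped onto a submanifold $M^*$ whose normal space at $\nu$ is
$$K(\nu)=\ker A_{z,\nu},\qquad\dim K(\nu)\ge\dim M-2\ge2.$$
Since $z\in\ker A_{z,\nu}$, the manifold $\mathcal U$ lies in $\{(z,\nu)\mid\nu\in M^*,\ z\in K(\nu)\}$. Both manifolds have dimension $\dim\mathcal H$, so the first is open in the second. Thus, for $\nu\in M^*$ near $\nu_1$, every $z\in K(\nu)$ near $z_1$ belongs to $M$ and has $\nu$ as a normal.

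Take a curve $(z(\theta),\hat\nu(\theta))$ in $\mathcal U$ through $(z_1,\nu_1)$, with $z'(0)=a$ and $\|\hat\nu\|=1$. Put $K_\theta=K(\hat\nu(\theta))$. Parallel transport provides orthonormal vectors $e_1(\theta),e_2(\theta)\in K_\theta$ with $e_1(0)=z_1$ and $e_i'(\theta)\perp K_\theta$. The section $e_1-z$ of $K_\theta$ vanishes at $0$, so $e_1'(0)-a\in K_0$. Therefore $\langle A_{z_1,\nu_1}e_1'(0),e_1'(0)\rangle>0$.

Set
$$\mu(\theta,t)=\cos t\,e_1(\theta)+\sin t\,e_2(\theta),\qquad\hat\nu(\theta,t)=\hat\nu(\theta).$$
For small $\theta,t$, the point $\mu(\theta,t)$ lies in $M$ and $\hat\nu(\theta)$ is normal there. Taylor's formula in $\theta'$ now gives
$$\langle\hat\nu(\theta),\mu(\theta',t)\rangle\ge\kappa(\theta-\theta')^2\qquad(|\theta|,|\theta'|,|t|\le b),\tag{13}$$
which proves (G2). Since $\partial_\theta\mu\perp K_\theta$ and $\partial_t\mu$ is a unit vector in $K_\theta$, the path (12) is regular. Hence (G1) and (G4) hold.

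Finally, let $\gamma(s)=\mu(\theta,t)$ with $t=be^{-s}$, and let $z$ be as in (G3). By (13), $z=\mu(\theta,t_1)$ with $0\le t_1<t$. Then $z-\gamma(s)\in K_\theta$, and
$$\langle\gamma'(s),z-\gamma(s)\rangle=-t\,\langle\partial_t\mu(\theta,t),\mu(\theta,t_1)\rangle=t\sin(t-t_1)>0.$$
This is (G3). $\square$

### 6.6. Proof of Theorem 3

The implication (a)⇒(b) is the result (U) of [1], and (b)⇒(c) is trivial. Assume (c), and translate so that $z=0$.

We first show that $S$ is a cone, by the usual flow invariance argument. For $y_0\in S$, let $x(t)=e^{-t}y_0$ and $y\in P_S(x(t))$. The upper right derivative of the locally Lipschitz function $\frac12\operatorname{dist}(x(t),S)^2$ is at most
$$-\langle x(t)-y,x(t)\rangle=-\|x(t)-y\|^2+\langle x(t)-y,0-y\rangle\le0.$$
Hence $x(t)\in S$ for $t\ge0$. Since $S$ is algebraic, it contains the line $\mathbb Ry_0$. By Theorem 1 and (c), $S$ has no curved smooth point.

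Every real algebraic set has a finite partition into connected smooth manifolds such that the closure of each stratum is a union of strata, the additional ones having lower dimension [15, Chap. 9]. Let $M_1,\dots,M_q$ be the strata that lie in the closure of no other stratum. They are open in $S$, and their union is dense in $S$.

The second fundamental form of each $M_i$ vanishes, so $M_i$ is an open subset of an affine subspace $L_i$. This subspace is linear, because $S$ is a cone. The polynomials defining $S$ vanish on $M_i$, and hence on $L_i$. Therefore $S=\bigcup_iL_i$. $\square$

### 6.7. Proof of Theorem 4

Identify $\mathbb R^{2\times2}$ isometrically with $\mathbb C^2$ by
$$\xi_1=\frac{X_{11}+X_{22}+i(X_{21}-X_{12})}{\sqrt2},\qquad\xi_2=\frac{X_{11}-X_{22}+i(X_{12}+X_{21})}{\sqrt2}.$$
Then $2\det X=|\xi_1|^2-|\xi_2|^2$, so $S=\{|\xi_1|=|\xi_2|\}$.

Suppose that a PPM sequence does not converge. By (3) and scaling, its cluster set $\Gamma\subset C$ is an infinite compact connected subset of the torus $\{|\xi_1|=|\xi_2|=1\}$.

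The coordinate projections $\Gamma_1,\Gamma_2$ of $\Gamma$ are connected, so each has at most two boundary points in the unit circle. Therefore all but at most four points $z_*\in\Gamma$ satisfy the following for both $j=1$ and $j=2$:

$(*)$ the $j$th coordinate of $z_*$ is interior to $\Gamma_j$, or it is shared by another point of $\Gamma$.

Fix such a point $z_*$. Below, $\kappa$ denotes positive constants, which may change from line to line.

For $x$ near $z_*$, write
$$y=P_S(x),\qquad d=\|x-y\|,\qquad g=w_1(x-y)+w_2(x-P_C(x)),$$
and $D^2=w_1d^2+w_2\|x-P_C(x)\|^2\le1$. We claim that
$$\|g\|\ge\kappa D^{3/2}.\tag{14}$$

By symmetry, assume $x=(\rho_1e^{i\theta},\rho_2e^{i\phi})$ with $\rho_1\ge\rho_2$. Put $\rho=(\rho_1+\rho_2)/2$. Then
$$y=\rho(e^{i\theta},e^{i\phi}),\qquad x-y=\frac d{\sqrt2}(e^{i\theta},-e^{i\phi}).$$
For $(e^{i\theta'},e^{i\phi'})\in\Gamma$, the point $z=\rho(e^{i\theta'},e^{i\phi'})$ belongs to $C$, and
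$$-\langle x-y,z\rangle=\frac{\rho d}{\sqrt2}\big(\cos(\phi'-\phi)-\cos(\theta'-\theta)\big).$$

Apply $(*)$ with $j=2$. In the first alternative, we can choose $\phi'=\phi$. In the second, we use the other point of $\Gamma$, and the difference of cosines is bounded below by a positive constant for $x$ near $z_*$. In either case, with $R=\|y-z\|$,
$$-\langle x-y,z\rangle\ge\kappa dR^2.$$
Since $S$ and $C$ are cones, $\langle g,x\rangle=D^2$. Also $\langle x-P_C(x),z\rangle\le0$. Hence
$$\|g\|(d+R)\ge\langle g,x-z\rangle\ge D^2+\kappa dR^2.\tag{15}$$

Note that $w_2\|x-P_C(x)\|\le\|g\|+w_1d$. If $d\le\|g\|$, this gives $\|g\|\ge\kappa D$, which implies (14). Otherwise $d$ is comparable to $D$. Since $\sqrt D(D+R)\le\frac32(D+R^2)$, (15) then gives
$$\|g\|\ge\kappa D\,\frac{D+R^2}{D+R}\ge\kappa D^{3/2}.$$
This proves the claim.

We finish with the standard Łojasiewicz argument, as in [5]. All $D_k$ are positive, since otherwise the sequence would be eventually constant. Whenever $x^{(k)}$ lies in a fixed small ball around $z_*$, (3), (14) and the concavity of $t^{1/4}$ give
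$$\sqrt{D_k}-\sqrt{D_{k+1}}\ge\frac{\|x^{(k+1)}-x^{(k)}\|^2}{4D_k^{3/2}}\ge\kappa\|x^{(k+1)}-x^{(k)}\|.$$
Choose $k$ for which both $\|x^{(k)}-z_*\|$ and $D_k$ are sufficiently small. Summing the inequality shows that the sequence never leaves the ball after time $k$ and has finite length. It therefore converges, a contradiction. By (3), the limit of every PPM sequence belongs to $S\cap C$. $\square$
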